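# A short proof that DBNs with binary hidden units approximate real-valued mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Krause, Fischer, Glasmachers and Igel showed that a deep belief network (DBN) with $n$ and $n+1$ binary hidden units approximates an $n$-component exponential-family mixture arbitrarily well in Kullback-Leibler divergence. They extended this result to infinite mixtures. We prove both statements, under the original assumptions, from one explicit weight formula, the convexity of the divergence, and the law of large numbers. No approximation theorem for restricted Boltzmann machines or for mixtures is needed. The argument also shows that $\lceil\log_2 n\rceil$ units suffice in the second hidden layer, and it replaces the factor $2^n$ in the Gaussian error bound by $n$.

## 1. Introduction

A deep belief network (DBN, Hinton et al., 2006) draws a binary state from a restricted Boltzmann machine (RBM) and generates an observation from that state. For binary observations, such networks are universal approximators (Le Roux & Bengio, 2008; Sutskever & Hinton, 2008). Krause et al. (2013), cited below as [K], treated real-valued observations by making a DBN imitate a mixture model.

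Their proof has three parts. The mixture weights are produced by the universal approximation theorem of Le Roux & Bengio (2008). The error is bounded by differentiating the Kullback-Leibler (KL) integrand and estimating density ratios pointwise. Infinite mixtures are reached through the greedy approximation theorem of Li & Barron (2000) and a limit argument. That argument infers uniform convergence from KL convergence, which is not valid in general, as Sieber & Gehringer (2023) observed.

Sieber & Gehringer give the closest later treatment, with rates for location families. They also rely on the theorem of Le Roux & Bengio, and they reach the KL-divergence through $L^q$ norms and convex approximation in Banach spaces. In the arXiv version, their construction sets the visible conditional to zero unless exactly one hidden unit is active. The model of [K] does not allow this. Gaussian DBNs were also studied by Gu et al. (2022), whose work we know only from its abstract.

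This note replaces each of the three parts by a few lines. We write down the top RBM explicitly. We bound the error by pairing hidden states with mixture components. For infinite mixtures, we use that the DBN density is pointwise at least $1-\epsilon$ times the finite mixture it imitates, so no continuity property of the divergence is required.

## 2. Background

This section fixes the notation and states the result to be proved.

### 2.1. Mixture distributions

Densities are defined on a measurable set $\Omega\subseteq\mathbb R^m$. A finite mixture is $p_{\rm mix}=\sum_{i=1}^n w_i g_i$, where $w$ is a probability vector and the $g_i$ are densities. Its weights define a distribution $q_{\rm mix}$ on $\{0,1\}^n$ that gives mass $w_i$ to the unit vector $e_i$. An infinite mixture is $\int_\Theta g_\theta\,d\nu(\theta)$, where $\nu$ is a probability measure and $g_\theta(v)$ is jointly measurable.

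We write $\mathrm{KL}(f\|g)=\int f\log(f/g)$. Since $x\log(x/y)$ is convex in $(x,y)$, every probability vector $\pi$ satisfies

$$\mathrm{KL}\Big(\sum_j\pi_jf_j\,\Big\|\,\sum_j\pi_jg_j\Big)\le\sum_j\pi_j\,\mathrm{KL}(f_j\|g_j).\tag{1}$$

### 2.2. Restricted Boltzmann Machines

A binary RBM on $\{0,1\}^n\times\{0,1\}^\ell$ is a distribution of the form

$$p(h,\hat h)\propto\exp\big(h^TU\hat h+r^Th+s^T\hat h\big).$$

For real-valued units, collect all sufficient statistics of an exponential family in one vector $\Phi(v)$, and put

$$g_\theta(v)=\exp\big(\theta^T\Phi(v)\big)/Z(\theta)$$

whenever the normalizer $Z(\theta)$ is finite. In an exponential-family RBM (Welling et al., 2005), each entry of $\Phi$ depends on a single visible variable, and the density of $v$ given $h$ is

$$p_h=g_{b+Wh}.\tag{2}$$

### 2.3. Deep Belief Networks

A DBN consists of a *bottom layer* $(p_h)_{h\in\{0,1\}^n}$ as in (2) and a binary *top RBM* $p(h,\hat h)$. Its visible density is

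$$p(v)=\sum_h p(h)\,p_h(v),\qquad\text{where } p(h)=\sum_{\hat h}p(h,\hat h).$$

For components $g_i=g_{\theta_i}$, the assumptions of [K] are as follows.

- **(A1)** There is a bottom layer with $p_{e_i}=g_i$ for $i=1,\dots,n$.
- **(A2)** This layer satisfies $\int p_h\|\Phi\|_1<\infty$ for every $h$.

In [K, Lemma 4], one assumes a bias $b$ for which the RBM with weight columns $\theta_i-b$ is normalizable. This gives (A1), because every $Z(b+Wh)$ is then finite and $b+We_i=\theta_i$. Assumption (A2) is condition (iii) of [K, Theorem 5].

**Theorem 1** (Krause et al., 2013).

*(a) Let $p_{\rm mix}$ satisfy (A1) and (A2). Every DBN with this bottom layer and*

$$|p(h)-q_{\rm mix}(h)|<\epsilon\quad\text{for all }h\tag{3}$$

*has $\mathrm{KL}(p\|p_{\rm mix})=O(\epsilon)$. For every $\epsilon>0$ there is such a DBN with $n$ and $n+1$ hidden units.*

*(b) Let $f=\int_\Theta g_\theta\,d\nu$, and let (A1) hold for every finite list of its components. Suppose that $c_f^2\gamma<\infty$, where*

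$$c_f^2=\int_\Omega\frac{\int_\Theta g_\theta^2\,d\nu}{f}\,dv,\qquad \gamma=4\big(\log(3\sqrt e)+a\big),\qquad a=\sup_{\theta,\theta',v}\log\frac{g_\theta(v)}{g_{\theta'}(v)}.$$

*Then for every $\epsilon>0$ some DBN has $\mathrm{KL}(f\|p)\le\epsilon$.*

Part (a) combines Lemmas 3 and 4 and Theorem 5 of [K]. Part (b) is Theorem 7 of [K], which assumes in addition that the error bound for finite mixtures is finite. We will not need that assumption.

## 3. Approximation properties

The proof of Theorem 1 consists of three steps.

- Lemma 2 constructs the top RBM.
- Theorem 3 proves part (a).
- Theorem 5 proves part (b), using only Lemma 2.

The corollaries and remarks recover the remaining claims of [K] and are not used in these steps.

### 3.1. Finite mixtures

We let the second hidden layer hold the index of a component in binary. Unit $i$ of the first hidden layer is rewarded for firing when it sees its own index and penalized for firing otherwise.

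Units that detect a single binary pattern are standard (Le Roux & Bengio, 2008; Sutskever & Hinton, 2008). Le Roux & Bengio place them in the layer that is summed out, whereas we place them in the layer that is kept. The lemma is an explicit instance of the link between linear threshold codes and supports of RBMs studied by Montúfar & Morton (2015).

**Lemma 2.** *Let $2^\ell\ge n$ and $\epsilon>0$. There is a binary RBM on $\{0,1\}^n\times\{0,1\}^\ell$ that satisfies (3) and has $p(e_i)\ge(1-\epsilon)w_i$ for all $i$.*

*Proof.* Choose distinct words $c_1,\dots,c_n\in\{0,1\}^\ell$, and let $d_i(\hat h)$ be the Hamming distance from $\hat h$ to $c_i$. For $0<t<1$, give the state $(h,\hat h)$ the weight

$$t^{\,k(h,\hat h)}\prod_{i=1}^n(w_i+t)^{h_i},\qquad k(h,\hat h)=1+\sum_{i=1}^n h_i\big(2d_i(\hat h)-1\big).$$

Each $d_i$ is affine in $\hat h$, so normalizing these weights gives an RBM.

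An active unit $i$ contributes $-1$ to $k$ if $\hat h=c_i$, and at least $+1$ otherwise. The first case occurs for at most one $i$. Hence $k=0$ at the states $(e_i,c_i)$, and $k\ge1$ at all other states.

As $t\to0$, the weight of $(e_i,c_i)$ therefore tends to $w_i$, and all other weights tend to $0$. Thus $p(h)\to q_{\rm mix}(h)$ for every $h$, and any sufficiently small $t$ will do. ∎

The error bound comes from applying (1) to a coupling of the mixing weights, a known device (see X. Nguyen, 2013, Lemma 1).

**Theorem 3.** *Under (A1) and (A2), the constant $C=\max_{h,i}\mathrm{KL}(p_h\|g_i)$ is finite. Every DBN that has this bottom layer and satisfies (3) obeys*

$$\mathrm{KL}(p\|p_{\rm mix})\le nC\epsilon .$$

*Such a DBN exists with $n$ and $\ell$ hidden units for every $\epsilon>0$ and every $\ell\ge\log_2n$, in particular for $\ell=n+1$.*

*Proof.* The function $\log(p_h/g_i)$ is affine in $\Phi$, so (A2) gives $C<\infty$.

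Construct a distribution $\pi(h,i)$ with marginals $p(h)$ and $w_i$ as follows. First put mass $\min\{p(e_i),w_i\}\ge w_i-\epsilon$ on each pair $(e_i,i)$. Then distribute the remaining mass, which is at most $n\epsilon$, in proportion to the product of the two leftover marginals. By (1),

$$\mathrm{KL}(p\|p_{\rm mix})\le\sum_{h,i}\pi(h,i)\,\mathrm{KL}(p_h\|g_i)\le n\epsilon\,C,$$

since the pairs $(e_i,i)$ contribute zero. Existence follows from Lemma 2. ∎

This proves Theorem 1(a).

**Remark.** Theorem 5 of [K] is phrased as the finiteness of one particular $O(\epsilon)$ bound,

$$\mathcal B=\epsilon\int\alpha\beta+2^n(1+\epsilon)\log(1+\epsilon),\qquad \alpha=\sum_hp_h,\quad\beta=\log\Big(1+\frac{\alpha}{p_{\rm mix}}\Big).$$

This wording also follows from (1). The choice $\pi(h,i)=2^{-n}w_i$ gives $\mathrm{KL}(2^{-n}\alpha\|p_{\rm mix})\le C$. Since $p_{\rm mix}\le\alpha$,

$$\int\alpha\beta\le\int\alpha\log\frac{2\alpha}{p_{\rm mix}}\le2^n\big((n+1)\log2+C\big)<\infty .$$

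To see that $\mathcal B$ bounds the divergence, we may assume $\epsilon\le1$. Then (3) gives $p\le p_{\rm mix}+\epsilon\alpha$, so

$$p\log\frac p{p_{\rm mix}}\le(p_{\rm mix}+\epsilon\alpha)\log\Big(1+\frac{\epsilon\alpha}{p_{\rm mix}}\Big)\le\epsilon\alpha+\epsilon\alpha\beta .$$

Now integrate and use $\epsilon\le(1+\epsilon)\log(1+\epsilon)$.

### 3.2. Finite Gaussian mixtures

For Gaussians, the constant $C$ can be read off from the means.

**Corollary 4.** *Let $p_{\rm mix}$ be a mixture of $n$ Gaussians on $\mathbb R^m$ with covariance $\sigma^2I$, whose means $z_1,\dots,z_n$ satisfy $\|z_i-z_j\|_\infty\le D$. For every $\epsilon>0$ there is a Gaussian DBN with $p_{e_i}=g_i$ that satisfies (3) and*

$$\mathrm{KL}(p\|p_{\rm mix})\le\epsilon\,\frac{mn^3D^2}{2\sigma^2}.$$

*Proof.* Take $b=\theta_1$ and weight columns $\theta_j-\theta_1$. Then $p_h$ is the Gaussian with covariance $\sigma^2I$ and mean $z(h)=z_1+\sum_jh_j(z_j-z_1)$, so (A1) and (A2) hold. Every coordinate of

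$$z(h)-z_i=\sum_j(h-e_i)_j\,(z_j-z_1)$$

is at most $nD$ in absolute value. Hence $\mathrm{KL}(p_h\|g_i)=\|z(h)-z_i\|_2^2/(2\sigma^2)\le mn^2D^2/(2\sigma^2)$. Apply Theorem 3. ∎

The bound in [K, Corollary 6] is a sum of nonnegative terms, one of which is $\epsilon\,2^nmn^2D^2/\sigma^2$. It therefore follows from Corollary 4.

### 3.3. Infinite mixtures

We pass to a finite mixture by sampling its components, an idea due to Maurey (see Pisier, 1981). As in Li & Barron (2000), the target $f$ may differ from the mixture $g$. The proof uses nothing about the bottom layer except $p_{e_i}=g_i$, so the components may come from any family of densities.

**Theorem 5.** *Let $g=\int_\Theta g_\theta\,d\nu$, and let (A1) hold for every finite list of its components. Let $f$ be a density, and suppose there is $a<\infty$ such that $g_\theta(v)\le e^ag_{\theta'}(v)$ for all $\theta,\theta'\in\Theta$ and all $v$ with $f(v)>0$. Then for every $\epsilon>0$ some DBN satisfies*

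$$\mathrm{KL}(f\|p)\le\mathrm{KL}(f\|g)+\epsilon .$$

*Proof.* We may assume $\mathrm{KL}(f\|g)<\infty$, so that $g>0$ holds $f$-almost everywhere. Draw $\theta_1,\theta_2,\dots$ independently from $\nu$, and put $\bar g_n=\frac1n\sum_{i=1}^ng_{\theta_i}$.

For $f$-almost every $v$, the random variable $\log(g(v)/\bar g_n(v))$ lies in $[-a,a]$. It tends to $0$ almost surely by the law of large numbers. Fubini's theorem and bounded convergence give $\mathbb E\int f\log(g/\bar g_n)\to0$. Fix $n$ and a sample for which $\int f\log(g/\bar g_n)\le\epsilon/2$.

By (A1) and Lemma 2, there is a DBN with $p_{e_i}=g_{\theta_i}$ and $p(e_i)\ge e^{-\epsilon/2}/n$ for all $i$. Its visible density satisfies $p\ge e^{-\epsilon/2}\bar g_n$ everywhere. Therefore

$$\mathrm{KL}(f\|p)\le\mathrm{KL}(f\|g)+\int f\log\frac g{\bar g_n}+\frac\epsilon2\le\mathrm{KL}(f\|g)+\epsilon .\qquad∎$$

In Theorem 1(b), Jensen's inequality gives $c_f^2\ge1$, so the hypothesis forces $a<\infty$. Taking $g=f$ completes the proof of Theorem 1.

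**Remark.** The proof in [K] uses $n\ge2\gamma c_f^2/\epsilon$ components. Sampling needs no more. We use a quadratic bound on the logarithm of the kind employed by Li & Barron:

$$-\log x\le1-x+\big(a+\tfrac12\big)(1-x)^2\qquad\text{for }x\ge e^{-a}.$$

For $x\ge1$ this follows from Taylor's theorem. For $x=1-u<1$ it follows from $\sum_{j\ge2}u^j/j\le u^2(\frac12-\log x)$.

Let $g=f$ and take $x=\bar g_n(v)/f(v)$. This variable has mean $1$ and variance at most $\int g_\theta(v)^2d\nu/(nf(v)^2)$. Taking expectations and integrating against $f$ gives

$$\mathbb E\,\mathrm{KL}(f\|\bar g_n)\le\big(a+\tfrac12\big)\,c_f^2/n .$$

Hence any $n\ge(2a+1)c_f^2/\epsilon$ works in the proof above, and $2a+1<2\gamma$.

Finally, [K] deduces universal approximation of continuous positive densities on compact sets by citing Zeevi & Meir (1997). Theorem 5 reduces this to a standard smoothing argument, which we include for completeness. See H. D. Nguyen (2026) for a recent study of KL approximation by Gaussian mixtures. If $\Omega\ne\mathbb R^m$, Gaussians are restricted to $\Omega$ and renormalized.

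**Corollary 6.** *Let $f$ be a density on $\Omega$ with bounded support and $\int f|\log f|<\infty$, for instance a continuous density on a compact $\Omega$. For every $\epsilon>0$ there are $\sigma>0$ and a DBN with Gaussian visible units of variance $\sigma^2$ such that $\mathrm{KL}(f\|p)\le\epsilon$.*

*Proof.* Extend $f$ by zero. Let $u$ be the uniform density on a closed ball $S$ that contains all points within distance $1$ of $\{f>0\}$. Put $F=e^{-\epsilon/3}f+(1-e^{-\epsilon/3})u$, and let $F_\sigma$ be the convolution of $F$ with $\mathcal N(0,\sigma^2I)$.

Because of the term $u$, there is $c>0$ with $F_\sigma\ge c$ on $\{f>0\}$ for all $\sigma\le1$. Gaussian smoothings of an integrable function converge to it almost everywhere as $\sigma\to0$ (Folland, 1999, Theorem 8.15). Fatou's lemma, with the integrable majorant $f\log(f/c)$, gives

$$\limsup_{\sigma\to0}\mathrm{KL}(f\|F_\sigma)\le\int f\log(f/F)\le\epsilon/3 .$$

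Fix $\sigma$ with $\mathrm{KL}(f\|F_\sigma)\le\epsilon/2$. The density $F_\sigma$ is a mixture of Gaussians with means in $S$. Renormalizing them on $\Omega$ can only increase them there, so it yields a mixture $g$ with $\mathrm{KL}(f\|g)\le\epsilon/2$.

The components of $g$ are given by a positive continuous function of $v$ and the mean on the compact set $S\times S$, so their ratios are bounded. Assumption (A1) holds as in Corollary 4. Apply Theorem 5 with $\epsilon/2$. ∎

## 4. Conclusions

Both approximation results of Krause et al. follow from one explicit RBM that selects a unit vector with prescribed probabilities. For a finite mixture, convexity bounds the divergence by a constant times the misplaced probability mass. For an infinite mixture, sampling and a pointwise lower bound on the DBN density suffice. The assumptions are those of the original theorems or weaker, and $n+\lceil\log_2n\rceil$ hidden units replace $2n+1$.

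## References

Folland, G. B. *Real Analysis: Modern Techniques and Their Applications*, 2nd edition. Wiley, 1999.

Gu, L., Yang, L., and Zhou, F. Approximation properties of Gaussian-binary restricted Boltzmann machines and Gaussian-binary deep belief networks. *Neural Networks*, 153, 2022.

Hinton, G. E., Osindero, S., and Teh, Y.-W. A fast learning algorithm for deep belief nets. *Neural Computation*, 18(7):1527–1554, 2006.

[K] Krause, O., Fischer, A., Glasmachers, T., and Igel, C. Approximation properties of DBNs with binary hidden units and real-valued visible units. In *ICML*, PMLR 28(1):419–426, 2013.

Le Roux, N. and Bengio, Y. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation*, 20(6):1631–1649, 2008.

Li, J. Q. and Barron, A. R. Mixture density estimation. In *NIPS 12*, pp. 279–285, 2000.

Montúfar, G. F. and Morton, J. When does a mixture of products contain a product of mixtures? *SIAM Journal on Discrete Mathematics*, 29(1):321–347, 2015. arXiv:1206.0387.

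Nguyen, H. D. Characterisations of Kullback–Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899, 2026.

Nguyen, X. Convergence of latent mixing measures in finite and infinite mixture models. *Annals of Statistics*, 41(1):370–400, 2013.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, 1981.

Sieber, J. and Gehringer, J. Quantitative universal approximation bounds for deep belief networks. In *ICML*, PMLR 202:31773–31787, 2023. arXiv:2208.09033.

Sutskever, I. and Hinton, G. E. Deep, narrow sigmoid belief networks are universal approximators. *Neural Computation*, 20(11):2629–2636, 2008.

Welling, M., Rosen-Zvi, M., and Hinton, G. E. Exponential family harmoniums with an application to information retrieval. In *NIPS 17*, pp. 1481–1488, 2005.

Zeevi, A. J. and Meir, R. Density estimation through convex combinations of densities: Approximation and estimation bounds. *Neural Networks*, 10(1):99–109, 1997.
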